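# Nonparametric estimation from residual lives of renewal processes of finite age

Claude

*Autonomous unpublished manuscript*

## Abstract.

Suppose that $n$ independent renewal processes were started $t$ time units ago and that only their residual lives are observed. The usual estimators of the lifetime distribution $G$ assume equilibrium, that is, $t=\infty$. We study what is lost when $t$ is finite.

We consider lifetime densities whose derivatives of orders $0,\dots,s$ ($s\ge1$) are dominated by a nonincreasing envelope $\gamma$. The envelope has a finite first moment and is large enough to make the class nondegenerate. Errors are measured in the supremum norm, and $r_n=(\log n/n)^{(s+1)/(2s+3)}$.

If $\gamma$ has bounded support, and $t$ is known and exceeds a constant depending only on the class, then $G$ is identified and the minimax risk has order $r_n$, as in equilibrium. If $\gamma$ is everywhere positive, however light its tail, no finite age identifies the class.

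For $\gamma(x)=L(1+x)^{-\alpha-1}$, with $\alpha>1$ and with $L$ and $t$ large, the minimax risk has order $r_n+t^{-\alpha}$ when the age is only known to be at least $t$. When the age is known, it has order
$$r_n+t^{-\min(\alpha+1,\ \alpha^2+\alpha-1)},$$
up to a logarithmic factor in the second term at the transition point $\alpha=\sqrt2$.

## 1. Introduction.

### 1.1. Introductory example.

Watelet's thesis considers a city whose street lamps receive a new bulb at every failure. For $n$ lamps, a statistician records how long the bulb now in service goes on burning, and must estimate the distribution of bulb lifetimes. The solution assumes that the lamps were installed long ago.

We ask how long ago is long enough. We also ask whether the date of installation, which the city may well know, is of any use.

### 1.2. Mathematical model.

Let lifetimes have density $g$, distribution function $G$, survival function $S=1-G$ and mean $\mu$. Write the renewal measure as $U=\sum_{j\ge0}G^{*j}=\delta+u(x)\,dx$, where $\delta$ is the unit mass at $0$. A lamp installed with a new bulb $t$ time units ago has a residual life $X$ with density
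$$f(x)=g(t+x)+\int_0^t g(t+x-y)\,u(y)\,dy,\qquad x\ge0. \tag{1.1}$$
In particular, $f(0)=u(t)$. We observe $n$ independent copies of $X$.

As $t\to\infty$, $f$ tends to $S/\mu$, and in that limit $G=1-f/f(0)$. This is the formula of Cox (1969). At a finite age, $f$ depends nonlinearly on all of $G$.

### 1.3. The problem.

Fix an integer $s\ge1$ and a nonincreasing, right-continuous function $\gamma:[0,\infty)\to[0,\infty)$ with $\int x\gamma(x)\,dx<\infty$. Let $\mathcal G$ be the class of laws on $[0,\infty)$ with a density $g$ such that $g^{(s-1)}$ is Lipschitz and
$$|g^{(r)}|\le\gamma\quad\text{a.e.},\qquad 0\le r\le s .$$
We assume throughout that $\mathcal G$ is nondegenerate: some $C^\infty$ density $g_*$ with bounded support satisfies these inequalities with $\gamma/2$ in place of $\gamma$.

The *polynomial case* is $\gamma(x)=L(1+x)^{-\alpha-1}$, with $\alpha>1$ and $L\ge L_0(\alpha,s)$ sufficiently large.

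We study the minimax risks for known and unknown age,
$$R_n(t)=\inf_{G_n}\sup_{G\in\mathcal G}\mathbb E_{G,t}\|G_n-G\|,\qquad R_n^*(t)=\inf_{G_n}\sup_{G\in\mathcal G}\ \sup_{t'\ge t}\mathbb E_{G,t'}\|G_n-G\|,$$
where $\|\cdot\|$ is the supremum norm on $[0,\infty)$.

### 1.4. Method of solution.

Watelet proves uniform consistency for Cox's formula applied to a monotonized histogram. Later work treats maximum likelihood (Vardi, 1989), the difficulty at the origin (Woodroofe and Sun, 1993; Kulikov and Lopuhaä, 2006), and applications to current durations (Keiding et al., 2002). Gill and Keiding (2010) survey other sampling schemes. All of this work assumes equilibrium when applied to renewal processes. Residual lives at several finite ages have been used to characterize the Poisson process (Chung, 1972; Isham, Shanbhag and Westcott, 1975). We know of no earlier minimax theory for residual lives at one finite age.

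As in the thesis, our upper bounds come from deterministic inequalities between distances. Our lower bounds come from distinct lifetime laws with *exactly* the same residual life at age $t$.

The following informal picture explains the exponents. A ripple of height $a$ and wavelength $\ell$ in $G$ can be concealed by placing echoes of it near $t,2t,3t,\dots$. In the polynomial case with $\alpha<2$, the echoes persist for about $\ell^{\alpha-1}$ periods. They must fit under the envelope, so
$$a/\ell\lesssim(t\ell^{\alpha-1})^{-\alpha-1},\qquad\text{that is,}\qquad a\lesssim t^{-\alpha-1}\ell^{\,2-\alpha^2}.$$
The worst wavelength is of order $1$ if $\alpha>\sqrt2$, and of order $t$ if $\alpha<\sqrt2$.

### 1.5. Summary and results.

The main results are theorems 5.4 and 5.5. For $n\ge2$ and $t\ge t_0(s,\gamma)$ they give the following orders of the minimax risk.

| Envelope | Age | Order of the risk |
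|---|---|---|
| bounded support | known | $r_n$ |
| polynomial, $\alpha>\sqrt2$ | known | $r_n+t^{-\alpha-1}$ |
| polynomial, $1<\alpha<\sqrt2$ | known | $r_n+t^{-(\alpha^2+\alpha-1)}$ |
| polynomial, $\alpha>1$ | unknown | $r_n+t^{-\alpha}$ |

Thus equilibrium is not needed for bounded lifetimes, although Cox's formula is then inexact at every finite age (remark 4.6.A). In the polynomial case, Cox's formula is rate optimal when the age is unknown, and it can be improved by a power of $t$ when the age is known.

Theorem 4.4 shows that bounded support of $\gamma$ is necessary for identification. Theorem 4.5 needs no large-age assumption. For densities of uniformly bounded variation on $[0,\tau]$, any age $t>\tau$ with $f(0)>0$ leaves only finitely many candidates for $G$.

### 1.6. Notation.

Convolutions are taken on $[0,\infty)$, and $\mathcal LM(z)=\int e^{-zx}M(dx)$. Functions are identified with the measures having those densities, except that $G$ denotes the lifetime law itself in convolutions and transforms. We write $y^t=y(t+\cdot)$.

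A tilde marks quantities belonging to a second law $\tilde G$, and $\Delta(x)=\tilde G(x)-G(x)$. Unless stated otherwise, positive constants $c,C,t_0$ depend only on $(s,\gamma)$, and $o(1)$ is uniform over $\mathcal G$ as $t\to\infty$.

## 2. Uniform renewal estimates.

### 2.1. Introduction.

The estimates in this chapter are of a classical kind; see Stone (1966) and, for the Banach algebra method and the dependence of $U$ on $G$, Grübel and Pitts (1993). We need them uniformly over $\mathcal G$.

We use a theorem of Paley and Wiener (1934): if $e\in L^1$ and $1+\mathcal Le$ has no zero in $\operatorname{Re}z\ge0$, then $\delta+e$ is invertible in the Banach algebra $\mathbb C\delta+L^1$.

Call a family of Lipschitz functions $y$ *controlled* if $|y|+|y'|$ is uniformly bounded in $L^1$ and $L^\infty$, and $\int_T^\infty(|y|+|y'|)\to0$ uniformly as $T\to\infty$.

**Lemma 2.2.** *There is a controlled family of functions $k$, indexed by $G\in\mathcal G$, such that $K=\delta+k$ satisfies*
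$$\mathcal LU(z)=(1+z^{-1})\,\mathcal LK(z),\qquad u'=k+k' .$$
*Moreover $c\le\mu\le C$, $u\le C$, and $u(t)=1/\mu+o(1)$. In the polynomial case, $|u'(x)|\le C(1+x)^{-\alpha}$.*

*Proof.* The bounds on $\mu$ follow from $g\le\gamma$. Put $e=S-g$. Then
$$1+\mathcal Le(z)=(1+z)\,\frac{1-\mathcal LG(z)}{z}.$$
This equals $\mu$ at $0$ and has no zero in $\operatorname{Re}z\ge0$. Let $K=\delta+k$ be the inverse of $\delta+e$.

By the Arzelà–Ascoli theorem and dominated convergence, the functions $e$ form a compact subset of $L^1$. Inversion is continuous, so the functions $k$ do too. Since $|e'|\le2\gamma$, the identities
$$k=-e-k*e,\qquad k'=-e'-e(0)k-k*e' \tag{2.1}$$
show that the family is controlled. The formula for $\mathcal LU$ follows from $\mathcal LU=1/(1-\mathcal LG)$. It gives $u(x)=k(x)+1+\int_0^xk$, and $1+\int_0^\infty k=1/\mu$.

In the polynomial case, $|e(x)|\le C(1+x)^{-\alpha}$. Put $M(x)=\sup_{y\ge x}|k(y)|$. Multiplication by $x$ is a derivation for convolution, so $xk=-K*K*(xe)$. The density of $K*K-\delta$ is bounded in $L^1$, and is at most $CM(y/2)$ in absolute value at $y$. Splitting the convolution at $x/2$, we get for $x\ge1$
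$$x|k(x)|\le Cx^{1-\alpha}+CM(x/4)\int_0^x y|e(y)|\,dy .$$
Hence $M(x)\le Cx^{-\alpha}+Cx^{-\eta}M(x/4)$, with $\eta=\min(\alpha-1,\frac12)$. Finitely many iterations, starting from $M\le C$, give $M(x)\le C(1+x)^{-\alpha}$. By (2.1), $k'$ obeys the same bound. □

**Lemma 2.3.** *For $G\in\mathcal G$,*
$$f=u^t-g*u^t=u(t)\,S+S*(u^t)' . \tag{2.2}$$
*For $G,\tilde G\in\mathcal G$,*
$$\tilde u(x)-u(x)=\Delta'(x)+(J*\Delta)(x)+\int_0^x(P*\Delta)(y)\,dy, \tag{2.3}$$
*where $P=\delta+p$, $J=(2+p(0))\delta+2p+p'$, and the functions $p$ form a controlled family.*

*Proof.* The first equality in (2.2) is the renewal equation at $t+x$, with the integral split at $t$. The second is integration by parts.

Put $P=K*\tilde K$. Then $p=k+\tilde k+k*\tilde k$ is controlled. From $\tilde U-U=U*\tilde U*(\tilde G-G)$ we obtain
$$\mathcal L(\tilde u-u)=(z+2+z^{-1})\,\mathcal LP\,\mathcal L\Delta,$$
which is (2.3). □

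## 3. Comparison of distances.

### 3.1. Introduction.

We now bound $\|\Delta\|$ by distances between residual life laws. The first theorem leaves only the values of $\Delta$ beyond $t/2$ to be controlled. The second controls them by folding the residual life modulo $t$. For $t>1$, put
$$b(x)=\mathbb P(X\in B_x),\qquad B_x=\bigcup_{j\ge0}[x+jt,\ x+jt+1].$$

**Theorem 3.2.** *Let $G,\tilde G\in\mathcal G$, $t\ge t_0$, and $m=\sup_{x\ge t/2}|\Delta(x)|$. Then*
$$\|\Delta\|\le C\big(\|\tilde f-f\|+\gamma(t)+m\big). \tag{3.1}$$
*In particular, $\|\Delta\|\le C\big(\|\tilde f-f\|+\int_{t/2}^\infty\gamma\big)$.*

*Proof.* Write (2.3) as $\tilde u-u=v_1+v_2$, where $v_1=\Delta'+J*\Delta$ and $v_2'=P*\Delta$. The total variations of $J$ and $P$ are bounded, and their variations on $(t/2,\infty)$ are $o(1)$. Hence
$$\sup_{y\ge t}\big(|v_1(y)|+|v_2'(y)|\big)\le\gamma(t)+Cm+o(1)\|\Delta\| . \tag{3.2}$$

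Subtract the two versions of (2.2), and use $u^t*\Delta'=u(t)\Delta+(u^t)'*\Delta$. This gives
$$u(t)\Delta=-(\tilde f-f)+(v_1^t-\tilde g*v_1^t)+v_2(t)\tilde S+\tilde S*(v_2^t)'-(u^t)'*\Delta .$$
Here $v_2(t)=\tilde f(0)-f(0)-v_1(t)$, $\int\tilde S\le C$, and $\int_t^\infty|u'|=o(1)$. By (3.2),
$$u(t)\|\Delta\|\le2\|\tilde f-f\|+C\gamma(t)+Cm+o(1)\|\Delta\| .$$
Since $u(t)\ge c$ for large $t$, (3.1) follows. Finally, $m$ and $\gamma(t)$ are both at most $\int_{t/2}^\infty\gamma$ when $t\ge2$. □

**Theorem 3.3.** *In the polynomial case, put*
$$\rho(t)=\begin{cases}t^{-\alpha-1},&\alpha>\sqrt2,\\ (\log t/t)^{\alpha+1},&\alpha=\sqrt2,\\ t^{-(\alpha^2+\alpha-1)},&1<\alpha<\sqrt2.\end{cases}$$
*For $G,\tilde G\in\mathcal G$ and $t\ge t_0$,*
$$\|\Delta\|\le C\big(\|\tilde f-f\|+\|\tilde b-b\|+\rho(t)\big).$$

*Proof.* Let $x\ge t/2$. In (1.1), write $u(y)=u(t)-\int_y^tu'$. Subtracting the two versions gives
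$$\begin{aligned}\tilde f(x)-f(x)={}&u(t)\,[\Delta(x+t)-\Delta(x)]+\Delta'(x+t)\\&-\int_0^tu'(\ell)\,[\Delta(x+t)-\Delta(x+t-\ell)]\,d\ell\\&+\int_0^t\tilde g(t+x-y)\,(\tilde u-u)(y)\,dy .\end{aligned}$$
By (2.3), $\int_0^t|\tilde u-u|\le2+Ct^2\|\Delta\|$. The last three terms therefore have absolute values adding to at most
$$C\gamma(x)\big(1+t^2\|\Delta\|\big)+C\int_0^t(1+\ell)^{-\alpha}\min\{\ell\gamma(x),m\}\,d\ell .$$

Replace $x$ by $x+jt$ and sum over $j\ge0$. The first term telescopes to $-u(t)\Delta(x)$. For the other terms, we have $\sum_j\gamma(x+jt)\le Ct^{-\alpha-1}$ and
$$\sum_{j\ge0}\min\{\ell\gamma(x+jt),m\}\le C\int_0^\infty\min\{\ell(ty)^{-\alpha-1},m\}\,dy\le C\,m^{\frac\alpha{\alpha+1}}\,\ell^{\frac1{\alpha+1}}\,t^{-1}.$$

Now average over $x\in[x_0,x_0+1]$, with $x_0\ge t/2$. The sum of the left sides becomes $\tilde b(x_0)-b(x_0)$, and $\Delta$ varies by at most $\gamma(t/2)$ on that interval. Taking the supremum over $x_0$,
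$$m\le C\Big(\|\tilde b-b\|+t^{-\alpha-1}+t^{1-\alpha}\|\Delta\|+m^{\frac\alpha{\alpha+1}}\,\frac{I_t}t\Big),\qquad I_t=\int_0^t(1+\ell)^{-\alpha+\frac1{\alpha+1}}\,d\ell .$$

Since $1-\alpha+\frac1{\alpha+1}=\frac{2-\alpha^2}{\alpha+1}$, we have $(I_t/t)^{\alpha+1}\le C\rho(t)$ in all three cases. Young's inequality yields
$$m\le C\big(\|\tilde b-b\|+\rho(t)+t^{1-\alpha}\|\Delta\|\big).$$
Insert this in (3.1). As $\alpha>1$, the term $t^{1-\alpha}\|\Delta\|$ can be absorbed for large $t$. □

## 4. Lifetime laws with the same residual life.

### 4.1. Introduction.

Let $V$ be the restriction of $U$ to $[0,t]$, and let $H$ be the law of $t+X$. Lemma 4.2 turns identification into a factorization problem. Theorem 4.3 constructs the echoes described in 1.4.

Theorems 4.4 and 4.5 concern exchanges of zeros between the two factors. That idea is borrowed from the "zero flipping" of phase retrieval (Akutowicz, 1956; Walther, 1963).

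**Lemma 4.2.** *We have $V*(\delta-G)=\delta-H$. A lifetime law $\tilde G$ has the same residual life law as $G$ at age $t$ if and only if*
$$W*(\delta-\tilde G)=\delta-H$$
*for some finite signed measure $W$ on $[0,t]$. In that case $W=\tilde V$.*

*Proof.* On $[0,t]$, the first identity is $U*(\delta-G)=\delta$. On $(t,\infty)$, it is (1.1). This also proves necessity.

Conversely, convolving with $\tilde U$ gives $W=\tilde U-\tilde U*H$. The last measure is carried by $(t,\infty)$, so $W=\tilde V$ and $\tilde H=H$. □

**Theorem 4.3.** *In the polynomial case, for every $t\ge t_0$, there are $G,\tilde G\in\mathcal G$ with the same residual life law at age $t$ and*
$$\|\Delta\|\ge c\,t^{-\min(\alpha+1,\ \alpha^2+\alpha-1)} .$$

*Proof.* Let $S(x)=(1+x)^{-\alpha}$. Its renewal density is continuous and positive, with a positive limit, so $c\le u\le C$. Take $\ell=1$ if $\alpha\ge\sqrt2$, and $\ell=t/2$ otherwise. Put
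$$\nu=\ell^{\alpha-1},\qquad D=t\nu,\qquad w(x)=(1+x/D)^{-\alpha-1}.$$

(1) *Characteristic functions.* A lifetime $Y$ is distributed as $\Theta$ times an independent standard exponential variable, where $1/\Theta$ is gamma with shape $\alpha$. In particular, $\mathbb E\Theta<\infty$.

The age $A$ of the bulb in service has density $u(t-a)S(a)$ on $(0,t)$ and mass $S(t)$ at $t$. Given $A$, the residual life is distributed as $(1+A)Y$. With $\Theta$ independent of $A$ and $\Xi=(1+A)\Theta$, we therefore have
$$F(\xi):=\mathbb Ee^{-i\xi X/\ell}=\mathbb E\,\frac1{1+i\xi\Xi/\ell},\qquad Q(\xi):=1-\mathbb Ee^{-i\xi Y/\ell}=1-\mathbb E\,\frac1{1+i\xi\Theta/\ell}.$$
We claim that, for $\xi\ne0$,
$$\begin{gathered}|F(\xi)|\le e^{-c\min(\xi^2,1)/\nu},\qquad|\xi^rF^{(r)}(\xi)|\le C_r\frac{1+|\xi|}\nu\quad(r\ge1),\\|\xi^rQ^{(r)}(\xi)|\le C_r\frac{|\xi|}\ell\quad(r\ge0).\end{gathered} \tag{4.1}$$

For both choices of $\ell$, $\mathbb P(\Xi\ge\ell)\ge c/\nu$. Together with $|F(\xi)|\le\mathbb E(1+\xi^2\Xi^2/\ell^2)^{-1/2}$, this gives the first bound.

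Differentiation gives $|\xi^rF^{(r)}(\xi)|\le r!\,\mathbb E\min(1,|\xi|\Xi/\ell)$, which suffices when $\ell=1$. Otherwise $\alpha<2$, and $\mathbb P(A>a)\le C(1+a)^{1-\alpha}$ implies $\mathbb P(\Xi>y)\le Cy^{1-\alpha}$. The last expectation is then at most $C(|\xi|/\ell)^{\alpha-1}$. This gives the second bound. The third follows in the same way from $\mathbb E\Theta<\infty$.

(2) *The echoes.* Fix an integer $N\ge\alpha+3$ and a nonzero real $\chi\in C_c^\infty(0,1)$. Put
$$\varphi(x)=\chi^{(5N)}(x/\ell),\qquad\psi_d=(\delta-G)^{*d}*\varphi*\sum_{j\ge0}H^{*j},\quad d=1,2 .$$
The sum is locally finite. The functions $\psi_d$ are smooth on $\mathbb R$ and vanish on $(-\infty,0]$. We show that
$$|\psi_d^{(r)}|\le C\ell^{-d}w\quad\text{on }[0,\infty),\qquad0\le r\le s. \tag{4.2}$$

The $j$-th term of $\psi_d^{(r)}$, evaluated at $x=jt+y$, is
$$\frac1{2\pi}\int(i\xi/\ell)^r\,Q(\xi)^d\,(i\xi)^{5N}\mathcal L\chi(i\xi)\,F(\xi)^j\ e^{i\xi y/\ell}\,d\xi .$$
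By (4.1), for $h\le N$,
$$|(F^j)^{(h)}(\xi)|\le C(1+j/\nu)^h\,(1+|\xi|)^h\,|\xi|^{-h}\,e^{-c(j/\nu)\min(\xi^2,1)} .$$
Thus the factor multiplying $e^{i\xi y/\ell}$ is of class $C^N$, including at $0$. Its derivatives of order at most $N$ are bounded by
$$C\ell^{-d}(1+j/\nu)^N\,|\xi|^{4N}\beta(\xi)\,e^{-c(j/\nu)\min(\xi^2,1)},$$
where $\beta$ is a fixed bounded, rapidly decreasing function. This bound has integral at most $C\ell^{-d}(1+j/\nu)^{-N}$.

Integrating by parts $N$ times, we find that the $j$-th term is at most
$$C\ell^{-d}(1+j/\nu)^{-N}(1+|y|/\ell)^{-N}$$
in absolute value. Now $1+x/D\le(1+j/\nu)(1+|y|/\ell)$. Also $\sum_j(1+|x-jt|/\ell)^{-2}\le C$, because $\ell\le t$. This proves (4.2).

(3) *The second law.* Put $\varepsilon=c_0\ell^2D^{-\alpha-1}$, with $c_0$ a small constant. We have $w*w\le CDw$ and $\varepsilon D/\ell\le c_0$. Therefore
$$\eta=\sum_{j\ge1}(-\varepsilon\psi_1)^{*j}$$
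converges, satisfies $|\eta|\le C\varepsilon w/\ell$, and makes $\delta+\eta$ the inverse of $\delta+\varepsilon\psi_1$. Define $\tilde G$ by
$$\delta-\tilde G=(\delta-G)*(\delta+\eta).$$
Then $\tilde G$ has total mass one, and $\tilde G-G$ has density $\varepsilon\psi_2*(\delta+\eta)$. By (4.2), this density and its first $s$ derivatives are bounded by
$$C\varepsilon\ell^{-2}w(x)\le Cc_0(1+x)^{-\alpha-1}.$$
For small $c_0$, it follows that $\tilde g\ge g/2$ and $\tilde G\in\mathcal G$.

Lemma 4.2 gives $V*\psi_1=\varphi$. Hence
$$(V+\varepsilon\varphi)*(\delta-\tilde G)=V*(\delta+\varepsilon\psi_1)*(\delta-\tilde G)=\delta-H .$$
By the same lemma, the residual life laws agree and $\tilde V=V+\varepsilon\varphi$.

Finally, $\tilde U-U=U*\tilde U*(\tilde G-G)$ gives, for $x\le\ell$,
$$\varepsilon\Big|\int_0^x\varphi\Big|\le U[0,\ell]\,\tilde U[0,\ell]\,\|\Delta\|\le C\ell^2\|\Delta\| .$$
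The maximum of the left side is $c\varepsilon\ell$. Thus $\|\Delta\|\ge c\varepsilon/\ell=c\,c_0\,t^{-\alpha-1}\ell^{\,2-\alpha^2}$. □

**Theorem 4.4.** *Suppose that $\gamma>0$ everywhere. For every $t>0$, two distinct members of $\mathcal G$ have the same residual life law at age $t$. Both can be taken to have $C^\infty$ densities with bounded support.*

*Proof.* Constants in this proof may depend on $t$. Choose $T>st$ beyond the support of $g_*$. Mix $g_*$ with a small multiple of a smooth nonincreasing density that is positive exactly on $[0,T+2)$. This gives a density $g_0$ with $|g_0^{(r)}|\le\frac23\gamma$ for $r\le s$. Let $u$ and $V$ belong to $g_0$.

The function $\mathcal LV$ is entire of exponential type, is not constant, and tends to $1$ along the positive real axis. By Hadamard's theorem it has infinitely many zeros. We have
$$z\,\mathcal LV(z)=z+u(0)-u(t)e^{-tz}+\int_0^te^{-zx}u'(x)\,dx,\qquad u(t)>0 .$$
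Hence the zeros $z_0=-\theta+i\omega$ satisfy $\theta\to\infty$ and $|z_0|\sim u(t)e^{\theta t}$ as $|z_0|\to\infty$. In particular, $|\omega|\to\infty$. Take a large zero, and put $z_1=z_0+\varepsilon$ with $0<\varepsilon\le1$.

We first change $g_0$ beyond $T$, which does not change $V$. Since $e^\theta$ grows only polynomially in $|z_0|$, repeated integration by parts gives $\mathcal Lg_0(z_1)\to0$. Let $\chi\in C_c^\infty(T,T+1)$ be real with integral one, and put
$$v(x)=\frac d{dx}\big[\chi(x)\operatorname{Re}(\zeta e^{z_1x})\big].$$
Then $\int v=0$, and
$$\mathcal Lv(z_1)=\frac{z_1}2\Big(\zeta+\bar\zeta\int\chi(x)e^{-2i\omega x}\,dx\Big).$$
The last integral tends to zero. So we can choose $\zeta=O(1/|z_0|)$ with $\mathcal Lv(z_1)=1-\mathcal Lg_0(z_1)$. For $r\le s$,
$$\|v^{(r)}\|\le C|z_0|^{s-T/t}\to0,$$
uniformly in $\varepsilon$. Fix $z_0$ so large that $g=g_0+v$ satisfies $g\ge g_0/2$ and $|g^{(r)}|\le\frac56\gamma$ for $r\le s$. Now $1-\mathcal LG$ vanishes at $z_1$ and $\bar z_1$. Also $S\le Cg$, because $g$ is bounded below on $[0,T+1]$ and nonincreasing afterwards.

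Next we exchange the zeros. With $q_j(z)=(z-z_j)(z-\bar z_j)$, define
$$1-\mathcal L\tilde G=(1-\mathcal LG)\,q_0/q_1,\qquad\mathcal LW=\mathcal LV\,q_1/q_0 .$$
If a measure $M$ on $[0,l]$ has $\mathcal LM(z_*)=0$, then $\mathcal LM(z)/(z-z_*)$ is the transform of the function
$$x\mapsto-\int_{(x,l]}e^{z_*(x-y)}M(dy),$$
which vanishes beyond $l$. Partial fractions thus show that $W$ is a real measure on $[0,t]$, and that $\tilde G$ has density
$$\tilde g(x)=g(x)-2\operatorname{Re}\Big[a\int_x^\infty e^{z_1(x-y)}g(y)\,dy\Big],\qquad a=\frac{q_0(z_1)}{2i\omega}=O(\varepsilon).$$

Hence $|\tilde g-g|\le C\varepsilon g$. The first $s$ derivatives of $\tilde g-g$ are $O(\varepsilon)$ and vanish beyond $T+2$. The total mass is one, since $\mathcal L\tilde G(0)=1$. For small $\varepsilon$ we conclude that $\tilde G\in\mathcal G$ and $\tilde G\ne G$. Lemma 4.2 completes the proof. □

**Theorem 4.5.** *Let $t>\tau>0$ and $B<\infty$, and let $f$ be a continuous density on $[0,\infty)$ with $f(0)>0$. Only finitely many lifetime densities supported in $[0,\tau]$, with total variation on $\mathbb R$ at most $B$, have residual life density $f$ at age $t$.*

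*Proof.* Here constants depend on $t,\tau,B$ and $f(0)$. For any such density, $u\le C$ on $[0,t]$, and $du=U*dg$. Hence $du$ has variation at most $C$ on $[0,t]$, and has a density bounded by $C$ on $(\tau,t]$. For $z=-\theta+i\omega$ with $\theta\ge1$,
$$z\,\mathcal LV(z)=z-f(0)e^{-tz}+O\big(e^{\theta\tau}+e^{\theta t}/\theta\big).$$
So every zero of $\mathcal LV$ satisfies $e^{\theta t}\le C(1+|z|)$. On the other hand, every zero of $1-\mathcal LG$ satisfies
$$|z|=|z\,\mathcal LG(z)|\le B\max(1,e^{\theta\tau}).$$
Since $\tau<t$, both inequalities can hold only inside a fixed disc.

All candidates factor the same entire function, $1-\mathcal LH=\mathcal LV\,(1-\mathcal LG)$. Outside the disc, the position of a zero decides which factor receives it, with its full multiplicity. Inside the disc there are finitely many zeros, hence finitely many choices. By Hadamard's theorem, $1-\mathcal LG$ is determined by its zeros and its limit $1$ along the positive real axis. □

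### 4.6. Remarks.

A. If $G\in\mathcal G$ has bounded support, Cox's formula is inexact at every finite age. Indeed, if $f=f(0)S$, then (2.2) gives $S*(u^t)'=0$, so $u$ is constant on $[t,\infty)$. Then $\mathcal LU=\mathcal LV+u(t)e^{-tz}/z$, and $1-\mathcal LG$ has no zero except $0$. This is impossible, since Hadamard's theorem gives it infinitely many.

B. The threshold $t_0$ cannot depend on a bound for the lifetimes alone. Let $G_0$ be smooth and concentrated sufficiently near $1$. At age $t=6j-1$, the laws $G_0^{*2}$ and $G_0^{*3}$ both have $H=G_0^{*6j}$.

## 5. Application to estimation.

### 5.1. Introduction.

Put $h=(\log n/n)^{1/(2s+3)}$, so that $r_n=h^{s+1}$. Let $\kappa$ be a polynomial on $[0,1]$, extended by zero, with $\int\kappa=1$ and $\int x^r\kappa(x)\,dx=0$ for $1\le r\le s$. Define
$$f_n(x)=\frac1{nh}\sum_{i=1}^n\kappa\Big(\frac{X_i-x}h\Big),\qquad b_n(x)=\frac1n\sum_{i=1}^n1_{B_x}(X_i).$$

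For *unknown age*, let $G_n^{\rm Cox}$ be $1-f_n/f_n(0)$ truncated to $[0,1]$, or $0$ if $f_n(0)\le0$.

For *known age*, let $G_n\in\mathcal G$ minimize $\|f_n-f\|+\|b_n-b\|$ to within $1/n$, where $(f,b)$ is the pair associated with a candidate law. These pairs lie in a separable space, so a measurable choice can be made from a countable subset.

We use three standard facts.

1. If $f\le C$, then $\mathbb E\|f_n-\mathbb Ef_n\|\le C'(\log n/(nh))^{1/2}$, with $C'$ depending only on $C$, $\kappa$ and $s$ (Giné and Nickl, 2016, section 5.1).
2. Over a class of sets of Vapnik–Chervonenkis dimension $v$, the expected supremum of the error of the empirical measure is at most $C(v/n)^{1/2}$ (ibid., chapter 3).
3. Suppose that $M\ge2$ alternatives and one reference parameter are pairwise at distance at least $2d$. Suppose also that each alternative's sample law has Kullback–Leibler divergence at most $(\log M)/10$ from the reference law. Then the minimax risk is at least $cd$ (Tsybakov, 2009, theorem 2.5).

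**Lemma 5.2.** *For $G\in\mathcal G$, $n\ge2$ and $t\ge t_0$,*
$$\mathbb E\big(\|f_n-f\|+\|b_n-b\|\big)\le C\big(r_n+\gamma(t)\big).$$

*Proof.* By (1.1), $f\le C$. The function $f-g^t$ has derivative
$$u(0)g(t+x)-u(t)g(x)+\int_0^tg(t+x-y)\,u'(y)\,dy .$$
Hence $f-g^t$ has $s+1$ uniformly bounded derivatives. Since $g^t\le\gamma(t)$, the bias of $f_n$ is at most $C(h^{s+1}+\gamma(t))$. Fact 1 bounds its random part by $Cr_n$.

Each $B_x$ is the intersection of a half-line with the preimage of an arc under reduction modulo $t$. These sets have dimension bounded independently of $t$, so fact 2 applies. □

**Lemma 5.3.** *For $n\ge2$ and $t\ge t_0$, $R_n(t)\ge cr_n$.*

*Proof.* The risk is nonincreasing in $n$, so we may take $n$ large. Let $g_*$ be supported in $[0,\tau_*]$, and let $t>2\tau_*$. Choose an interval $[a_0,a_1]$ on which $g_*\ge c$, with $S_*(a_1)>0$. In it place $M\asymp1/h$ disjoint bumps
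$$\Delta_i(x)=\varepsilon h^{s+1}\chi\big((x-x_i)/h\big),\qquad 0\ne\chi\in C_c^\infty(0,1).$$
For small fixed $\varepsilon$, the densities $g_i=g_*+\Delta_i'$ define members of $\mathcal G$. Their distribution functions are at distance at least $c\varepsilon r_n$ from each other and from $G_*$.

By (1.1) and integration by parts, the residual life densities differ by
$$-u_i(t)\Delta_i(x)+\int_0^t\Delta_i(t+x-y)\,u_i'(y)\,dy+\int_0^tg_*(t+x-y)\,(u_i-u_*)(y)\,dy .$$
The first two terms vanish for $x>a_1$ and are bounded by $C(|\Delta_i(x)|+\|\Delta_i\|_1)$. In the last term only $y\ge t-\tau_*>\tau_*$ contributes, and there (2.3) gives $|u_i-u_*|\le C\|\Delta_i\|_1$. That term is therefore at most $C\|\Delta_i\|_1S_*(x)$.

For large $t$, the reference residual life density is at least $cS_*$. The chi-square divergence for one observation is thus at most
$$C\big(\|\Delta_i\|_2^2+\|\Delta_i\|_1^2\big)\le C\varepsilon^2\,\frac{\log n}n .$$
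Since $\log M\ge c\log n$, fact 3 applies when $\varepsilon$ is small. □

**Theorem 5.4.** *Let $\mathcal G$ be as in 1.3.*

(a) *For $n\ge2$ and $t\ge t_0$,*
$$cr_n\le R_n(t)\le\sup_{G\in\mathcal G}\mathbb E\|G_n-G\|\le C\Big(r_n+\int_{t/2}^\infty\gamma\Big).$$

(b) *If $\gamma$ has bounded support, then for every $t\ge t_0$ the residual life law determines $G$ within $\mathcal G$, and $R_n(t)\asymp r_n$ uniformly in $t$.*

(c) *If $\gamma>0$ everywhere, then $\inf_nR_n(t)>0$ for every $t>0$.*

*Proof.* Let $(\tilde f,\tilde b)$ belong to $G_n$. By the definition of $G_n$ and the triangle inequality,
$$\|\tilde f-f\|+\|\tilde b-b\|\le2\big(\|f_n-f\|+\|b_n-b\|\big)+1/n . \tag{5.1}$$
Statement (a) follows from theorem 3.2 and lemmas 5.2 and 5.3.

For (b), enlarge $t_0$ so that $\int_{t_0/2}^\infty\gamma=0$, and use (a) and theorem 3.2.

For (c), two laws giving the same distribution of the data force a risk of at least half their distance. Theorem 4.4 supplies such laws. □

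**Theorem 5.5.** *In the polynomial case, the following hold uniformly in $n\ge2$ and $t\ge t_0$.*

(a) *If $\alpha\ne\sqrt2$, then*
$$R_n(t)\asymp r_n+t^{-\min(\alpha+1,\ \alpha^2+\alpha-1)},$$
*and $G_n$ attains this order. If $\alpha=\sqrt2$, then*
$$c\big(r_n+t^{-\alpha-1}\big)\le R_n(t)\le C\big(r_n+(\log t/t)^{\alpha+1}\big).$$

(b) *For every $\alpha>1$,*
$$R_n^*(t)\asymp r_n+t^{-\alpha},$$
*and $G_n^{\rm Cox}$ attains this order.*

*Proof.* (a) The upper bounds follow from (5.1), lemma 5.2 and theorem 3.3. The lower bounds follow from lemma 5.3 and theorem 4.3.

(b) At any age $t'\ge t$, (2.2) and lemma 2.2 give
$$\|f-u(t')S\|\le\mu\sup_{y\ge t}|u'(y)|\le Ct^{-\alpha}.$$
Put $\eta=\|f_n-u(t')S\|$. By lemma 5.2, $\mathbb E\eta\le C(r_n+t^{-\alpha})$. If $\eta\le u(t')/2$, the error of $G_n^{\rm Cox}$ is at most $4\eta/u(t')$. Otherwise it is at most $1<2\eta/u(t')$. Since $u(t')\ge c$, the upper bound follows.

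For the lower bound, lemma 5.3 supplies the term $r_n$. Let $S(x)=(1+x)^{-\alpha}$, and let $f$ be its residual life density at age $t$. By (1.1), $f$ is decreasing, and for $0\le r\le s$,
$$|f^{(r+1)}(x)|\le C(1+x)^{-\alpha-1}.$$
Also $f(0)\ge c$. These two constants depend only on $\alpha$ and $s$. Hence $\tilde S=f/f(0)$ defines a member of $\mathcal G$ when $L\ge L_0$, and its equilibrium density is $f$.

Since $u(t)\to1/\mu$ and $\int_0^t|u-1/\mu|=o(t)$, formula (1.1) gives
$$\tilde S(t)=S(t)-S(2t)+o(t^{-\alpha}).$$
Thus $\|\tilde G-G\|\ge ct^{-\alpha}$.

By (2.2) and Scheffé's lemma, the residual life law of $\tilde G$ at age $t'$ converges in total variation to $f$ as $t'\to\infty$. For fixed $n$, the samples under $(G,t)$ and $(\tilde G,t')$ therefore become indistinguishable. Hence $R_n^*(t)\ge\|\tilde G-G\|/2$. □

### 5.6. Remarks.

A. These theorems answer the questions of 1.1. For bounded lifetimes in $\mathcal G$, a fixed known age is long enough for every sample size. In the polynomial case, the rate $r_n$ is attainable exactly when

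- $t\gtrsim r_n^{-1/\alpha}$, if the age is unknown;
- $t\gtrsim r_n^{-1/\min(\alpha+1,\ \alpha^2+\alpha-1)}$, if the age is known and $\alpha\ne\sqrt2$.

B. We have not determined the logarithmic factor at $\alpha=\sqrt2$. For exponential and lighter positive envelopes, theorem 5.4 shows that the loss is positive and bounds it by the tail, but does not give its exact order. The threshold $t_0$ is not explicit. The estimator $G_n$ uses $(s,\gamma)$, and we make no claim about the cost of computing it.

## Bibliography.

Akutowicz, E.J. (1956). "On the determination of the phase of a Fourier integral, I". Trans. Amer. Math. Soc., 83, pp. 179–192.

Chung, K.L. (1972). "The Poisson process as renewal process". Periodica Mathematica Hungarica, 2, pp. 41–48.

Cox, D.R. (1969). "Some sampling problems in technology". In *New Developments in Survey Sampling*, pp. 506–527. Wiley.

Gill, R.D. and N. Keiding (2010). "Product-limit estimators of the gap time distribution of a renewal process under different sampling patterns". arXiv:1003.0182.

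Giné, E. and R. Nickl (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press.

Grübel, R. and S.M. Pitts (1993). "Nonparametric estimation in renewal theory I: the empirical renewal function". Ann. Statist., 21, pp. 1431–1451.

Isham, V., D.N. Shanbhag and M. Westcott (1975). "A characterization of the Poisson process using forward recurrence times". Math. Proc. Cambridge Philos. Soc., 78, pp. 513–516.

Keiding, N., K. Kvist, H. Hartvig, M. Tvede and S. Juul (2002). "Estimating time to pregnancy from current durations in a cross-sectional sample". Biostatistics, 3, pp. 565–578.

Kulikov, V.N. and H.P. Lopuhaä (2006). "The behavior of the NPMLE of a decreasing density near the boundaries of the support". Ann. Statist., 34, pp. 742–768.

Paley, R.E.A.C. and N. Wiener (1934). *Fourier Transforms in the Complex Domain*. American Mathematical Society.

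Stone, C. (1966). "On absolutely continuous components and renewal theory". Ann. Math. Statist., 37, pp. 271–275.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vardi, Y. (1989). "Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation". Biometrika, 76, pp. 751–761.

Walther, A. (1963). "The question of phase retrieval in optics". Optica Acta, 10, pp. 41–49.

Watelet, L. *Nonparametric estimation with application to renewal processes*. M.Sc. thesis, University of Ottawa.

Woodroofe, M. and J. Sun (1993). "A penalized maximum likelihood estimate of f(0+) when f is non-increasing". Statistica Sinica, 3, pp. 501–515.
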